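\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\pa{\mathrm{Pa}}
\def\Id{\mathrm{Id}}

\begin{document}

\begin{center}
{\bf\LARGE Identifiability of Generalized Hypergeometric Distribution\\[2mm] Graphical Models with Feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study directed graphical models for counts whose graph may contain arbitrary cycles. Each of $p$ nodes is redrawn at random times from a generalized hypergeometric distribution with unbounded support, whose parameter is a bounded function of the parents, called the link. Only the equilibrium is observed. For every graph, every shape of the links and every choice of update rates, we prove that the equilibrium determines the graph, the links and the family of each node, unless the $p$ intercepts lie in a null set. Neither the families nor the rates need to be known. When the rates are known, there are no exceptions at all among links that level off faster than exponentially, such as tree ensembles. An explicit example shows that no exponential speed is enough. We also give a consistent estimator of the graph, and a polynomial-time algorithm for tree links with bounded indegree and split points.
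\end{abstract}

\section{Introduction}

Many systems that are measured by counting contain feedback. Genes regulate each other, and species prey on each other. The data are often a cross-section, with one observation per cell or site. We ask whether such data can reveal which variables drive which.

For acyclic graphs the question is well understood. Park and Raskutti \cite{PR15} identify Poisson directed acyclic graphical (DAG) models through overdispersion. Park and Park \cite{PP} extend this to any known generalized hypergeometric distribution (GHD) by means of factorial moments, with arbitrary links and without faithfulness. Later work treats zero inflation \cite{CN}, general exponential families \cite{BC}, thinning equations \cite{GCH} and unknown base measures \cite{SPP}. These results need a causal ordering, which a graph with feedback does not have. A recent review puts discrete data with feedback on its research agenda \cite{Ni}.

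For cyclic graphs, conditional independence gives at best an equivalence class \cite{PR16}. Stronger conclusions are available for linear non-Gaussian equations \cite{Lac} and bivariate additive noise models \cite{Moo}. Another line of work treats the data as the equilibrium of a process. For a linear Gaussian diffusion with a given graph and given diagonal noise, the drift is always identifiable exactly when there are no 2-cycles \cite{Det}. Linear processes with non-Gaussian noise are treated in \cite{RH}. The closest nonparametric results are those of Schwank and Drton, who recover the drift of a diffusion on an acyclic graph \cite{SD1} and, under a convexity condition on the density, on a graph without 2-cycles \cite{SD2}.

We keep the node distributions of \cite{PP} and drop acyclicity. Each node is redrawn from its GHD, given the current values of its parents, whenever its own Poisson clock rings. This is the random-scan pseudo-Gibbs sampler of a dependency network \cite{Hec,TA}. Such networks have been fitted to counts with boosted trees \cite{Had}, and Gibbs dynamics were given a causal reading in \cite{LR}. The local distributions need not be the conditionals of any joint law, so regressing each node on the others does not recover them. We know of no published theorem showing that they can be recovered.

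Our main result, Theorem~\ref{thm:main}, is that they can. For any directed graph, including graphs with 2-cycles, and any bounded link shapes, the model is identifiable for almost all intercepts. The comparison is with every other model in the class, whatever its graph, links, node families and update rates. Theorem~\ref{thm:tree} removes the exceptional set for links that level off faster than exponentially, and Proposition~\ref{prop:counter} shows that this speed is sharp.

The starting point is the observation of \cite{PP} that the $r$-th factorial moment of a GHD is a constant times the $r$-th power of its parameter. There, one order $r\ge2$ is enough. We use all orders at once. We also borrow three general ideas: identifiability of mixtures \cite{Tei}, genericity through zero sets \cite{AMR}, and identification at infinity \cite{Cha}.

Section~\ref{sec:model} defines the models and states the identifiability theorems. Section~\ref{sec:alg} treats finite samples, and Section~\ref{sec:example} gives the non-identifiable example. Proofs are in the Appendix.

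\section{GHD Models with Feedback and Identifiability}\label{sec:model}

\subsection{Problem set-up and notation}

Let $V=\{1,\dots,p\}$ with $p\ge2$, and $\N=\{0,1,\dots\}$. A graph on $V$ may contain any edges $k\to j$ with $k\ne j$, and $\pa(j)$ is the set of parents of $j$. For $x\in\N^V$ and $I\subset V$, $x_I$ is the subvector on $I$, and $x_{-j}=x_{V\setminus\{j\}}$. The corresponding marginals of a distribution $\pi$ are $\pi_I$ and $\pi_{-j}$. We write $e_j$ for a unit vector, $\lambda^x=\prod_j\lambda_j^{x_j}$, $|x|=\sum_jx_j$, and $x\wedge M$ for the coordinatewise minimum. Rising and falling factorials are $\langle a\rangle^r$ and $(a)_r$. All variables are observed.

\subsection{GHD Directed Cyclic Graphical (DCG) Models}

As in \cite{PP}, the \emph{family} of node $j$ consists of the distributions $K_j(\cdot\mid\theta)$ with generating function ${}_{p_j}F_{q_j}[a(j);b(j);\theta(s-1)]$. Equivalently,
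\begin{equation}\label{eq:cmr}
\sum_m (m)_r\,K_j(m\mid\theta)=c_{jr}\,\theta^r,\qquad
c_{jr}=\frac{\prod_{i=1}^{p_j}\langle a_{ji}\rangle^r}{\prod_{i=1}^{q_j}\langle b_{ji}\rangle^r},\qquad r\in\N .
\end{equation}
We take $a_{ji},b_{ji}>0$ and $p_j\le q_j+1$, and identify a family with its sequence $(c_{jr})_r$. This covers the Poisson, negative binomial, Poisson beta and negative binomial beta families, among others. It excludes families with bounded support, such as the binomial. Let $\bar\theta_j\in(0,\infty]$ be the supremum of the $\theta$ for which \eqref{eq:cmr} defines a distribution. Binomial thinning multiplies $\theta$ by the retention probability, so every $\theta\in[0,\bar\theta_j)$ is allowed.

\begin{definition}[GHD DCG Models]
A GHD DCG model assigns to each node $j$ a family $K_j$, a \emph{rate} $w_j>0$, and a \emph{link} $\theta_j:\N^V\to(0,\infty)$ that does not depend on $x_j$ and satisfies $\sup\theta_j<\bar\theta_j$. Its graph has the edge $k\to j$ exactly when $\theta_j$ depends on $x_k$. In state $x$, coordinate $j$ is replaced at rate $w_j$ by a draw from $K_j(\cdot\mid\theta_j(x))$. The \emph{equilibrium} is the distribution $\pi$ that satisfies
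\begin{equation}\label{eq:bal}
\sum_{j\in V}w_j\big\{\pi_{-j}(x_{-j})\,K_j(x_j\mid\theta_j(x))-\pi(x)\big\}=0\qquad\text{for all }x\in\N^V .
\end{equation}
\end{definition}

Let $X\sim\pi$ and $w_I=\sum_{j\in I}w_j$. Summing \eqref{eq:bal} over the coordinates outside $I$ gives
\begin{equation}\label{eq:marg}
w_I\,\pi_I(x_I)=\sum_{j\in I}w_j\,\E\big[\mathbf 1\{X_{I\setminus j}=x_{I\setminus j}\}\,K_j(x_j\mid\theta_j(X))\big].
\end{equation}
The DAG models of \cite{PP} arise as a limit. Suppose that the graph is acyclic with ordering $1,\dots,p$, and take $I=\{1,\dots,j\}$. By \eqref{eq:marg}, $\pi_I$ is within $(w_1+\dots+w_{j-1})/w_j$ of $\pi_{I\setminus j}\,K_j(\cdot\mid\theta_j)$ in total variation. So $\pi$ tends to the DAG factorization when each node is much faster than its predecessors.

The moments ratio property of \cite{PP} no longer holds given the parents, because they may have changed since the node was last drawn. It does hold on average.

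\begin{proposition}[Averaged Moments Ratio Property]\label{prop:cmr}
Every GHD DCG model has a unique equilibrium $\pi$, which is positive everywhere, and
\[
\E\big((X_j)_r\big)=c_{jr}\,\E\big(\theta_j(X)^r\big)\qquad\text{for all }j\in V,\ r\in\N .
\]
Moreover, the distribution of $X_j$ determines both the family $K_j$ and the distribution of $\theta_j(X)$.
\end{proposition}

\subsection{Identifiability}

\begin{definition}
A model is \emph{identifiable} if every GHD DCG model with the same equilibrium has the same families and links, and hence the same graph. It is \emph{identifiable given its rates} if this holds among models with the same rates.
\end{definition}

Consider two Poisson nodes that drive each other. Both are overdispersed, so a moments ratio cannot select a first node. Proposition~\ref{prop:cmr} still tells us which values $\theta_1$ takes and how often it takes each. It does not tell us which value belongs to which $x_2$. In general there are uncountably many ways to assign the values to configurations, and we have to exclude all but one.

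Write $\theta_j=\lambda_jh_j$. We call $h_j$ the \emph{shape} and $\lambda_j$ the \emph{intercept}, as $\log\lambda_j$ is the intercept on the log scale. Call a pair $\{j,k\}$ \emph{asymmetric} if
\begin{equation}\label{eq:asym}
\{h_j(ne_k)/h_j(0)\}^{1/n}\ne\{h_k(me_j)/h_k(0)\}^{1/m}\qquad\text{for some }m,n\ge1 .
\end{equation}
For log-linear links, this says that the coefficients of $k\to j$ and $j\to k$ differ.

\begin{theorem}[Identifiability]\label{thm:main}
Fix any families and any bounded positive functions $h_j$ of $x_{-j}$. Consider the models with links $\lambda_jh_j$ and rates $w$, where $\lambda\in\Lambda=\prod_j(0,\bar\theta_j/\sup h_j)$.
\begin{itemize}
\item[(a)] For every $w$ there is a Lebesgue null set $\mathcal N\subset\Lambda$ such that the model is identifiable for all $\lambda\notin\mathcal N$.
\item[(b)] If the asymmetric pairs form a connected graph on $V$, then for $\lambda\notin\mathcal N$ the equilibrium also determines the rates up to a common factor.
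\item[(c)] For every $\lambda\in\Lambda$, the model is identifiable given its rates for Lebesgue almost every $w$.
\end{itemize}
\end{theorem}

Only $p$ numbers have to be generic. The shapes may have ties, symmetries and interactions of any order, and the competing model is not assumed generic. In case (b) the whole process is determined up to the unit of time, and so is its equilibrium under any intervention. Some condition is needed in (b), since an ordinary Gibbs sampler has the same equilibrium for all rates.

The key to (a) is that each equation in \eqref{eq:bal} involves only $p$ link values, and by Proposition~\ref{prop:cmr} a competing model must draw them from a known countable list. So although there are uncountably many competitors, they give rise to only countably many analytic conditions on $\lambda$. A competitor that fits at a generic $\lambda$ therefore continues to fit when the intercepts are changed. This lets us argue as if we had experiments on all the intercepts, and such experiments determine the links.

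We now turn to a class with no exceptional set.

\begin{assumption}[Fast Saturation]\label{ass:sat}
The links are bounded away from zero, and $\eta(m)^{1/m}\to0$, where
\[
\eta(m)=\max_{j,k}\ \sup\{|\theta_j(x+ie_k)-\theta_j(x)|:\ x_k\ge m,\ i\in\N\}.
\]
\end{assumption}

This holds for every \emph{tree link}, meaning a positive function of $x\wedge M$ for some $M$. Regression trees, forests and boosted ensembles are of this form. It also holds when $\log\theta_j$ is a finite Gaussian kernel expansion. Under the assumption, the limit $\theta_j^I(y)$ of $\theta_j(x_I,y)$ exists as all coordinates in $I$ tend to infinity. Call the edge $k\to j$ \emph{persistent} if $\theta_j^{V\setminus k}$ is a non-constant function of $x_k$. If $\log\theta_j$ is additive, every edge into $j$ is persistent.

\begin{theorem}[Identifiability without Exceptions]\label{thm:tree}
Let two GHD DCG models satisfy Assumption~\ref{ass:sat} and have the same equilibrium. Suppose that either
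\begin{itemize}
\item[(a)] they have the same rates, or
\item[(b)] the persistent edges of one of them form a strongly connected graph on $V$.
\end{itemize}
Then they have the same families, links and graph, and proportional rates.
\end{theorem}

In particular, a Poisson dependency network with tree links and uniform random scan is always determined by its equilibrium among such networks.

To see the idea, return to two Poisson nodes, with equal rates and links that are constant from $M$ on. The factor $(X_j)_r$ vanishes unless $X_j\ge r$. Hence for $r,s\ge M$, \eqref{eq:bal} gives
\[
2\,\E\big((X_1)_r(X_2)_s\big)=\theta_1(\infty)^r\,\E\big(\theta_2(X_1)^s\big)+\theta_2(\infty)^s\,\E\big(\theta_1(X_2)^r\big).
\]
The right side is a finite sum of exponentials in $(r,s)$, so its values for large $r,s$ determine it everywhere. At $(r,s)=(1,0)$ it equals $\theta_1(\infty)+\E(X_1)$. High factorial moments thus reveal how one node would respond if the other were held at a large value. The proof holds all nodes at large values and then releases them one at a time.

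\section{Algorithm}\label{sec:alg}

Suppose that we have $n$ i.i.d.\ samples from $\pi$ and know the families. Suppose also that the indegree is at most $d$, and that the links are functions of $x\wedge M$ bounded by $B$. Put $D=(M+1)^d$, $R=2D-1$ and $u_{jr}=\E((X_j)_r)/(c_{jr}B^r)$. For $S\subset V\setminus\{j\}$ with $|S|\le d$, define
\[
\mathcal S(j,S)=\min_{g:\{0,\dots,M\}^S\to[0,1]}\ \max_{1\le r\le R}\big|u_{jr}-\E\big(g(X_S\wedge M)^r\big)\big| .
\]
Given a threshold $\tau\in(0,1)$, the \emph{Moments Ratio Matching} (MRM) algorithm has three steps.
\begin{enumerate}
\item Estimate each $u_{jr}$ by a median of means, and each distribution of $X_S\wedge M$ by its empirical frequencies.
\item Compute the plug-in scores $\widehat{\mathcal S}(j,S)$, with $g$ restricted to a grid of spacing at most $\tau/(2R)$.
\item For each $j$, return as $\widehat{\pa}(j)$ a smallest set $S$ with $\widehat{\mathcal S}(j,S)\le\tau$.
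\end{enumerate}
The algorithm uses no ordering, no skeleton and no information on the rates.

\subsection{Computational Complexity}

For fixed $d\ge1$ and $M$, Step 1 costs $O(np^d)$. There are $O(p^{d+1})$ scores, each a minimum over $O(\tau^{-D})$ grid points. The total is $O(np^d+p^{d+1}\tau^{-D})$.

\subsection{Statistical Guarantees}

Let $\Delta$ be the smallest value of $\mathcal S(j,S)$ over all $j$ and all $S\not\supset\pa(j)$ with $|S|\le d$.

\begin{theorem}[Recovery of the graph]\label{thm:alg}
For all tree shapes and rates as above, $\Delta>0$ for almost all intercepts. If $\tau\le\Delta/2$ and $n\ge C\tau^{-2}\log(p/\epsilon)$, then MRM returns the true graph with probability at least $1-\epsilon$. The constant $C$ depends only on $d$, $M$, $B$, and positive upper and lower bounds for the $c_{jr}$ with $r\le2R$.
\end{theorem}

The margin $\Delta$ plays the role of $M_{\min}$ in \cite{PP}. It can be small and can decrease with $p$, and we claim no lower bound for it.

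Arbitrary links can be handled by a slower method. Fix $p$, the families, a compact interval in $(0,\bar\theta_j)$ for the values of each link, and a compact set of positive rate vectors. Let $P$ denote the kernel of one update of a model in this class. For a graph $H$, let $\mathcal D(H,\mu)$ be the infimum of $\|\mu-\mu P\|_1$ over the models in the class whose graph is contained in $H$. Let $\widehat\pi$ be the empirical distribution.

\begin{proposition}\label{prop:cons}
Suppose that the true model is in this class and is identifiable. Then a graph $H$ with the fewest edges subject to $\mathcal D(H,\widehat\pi)\le n^{-1/4}$ is the true graph with probability tending to one.
\end{proposition}

\section{A Non-Identifiable Example}\label{sec:example}

In the acyclic theory of \cite{PP} there is no exceptional set. With feedback there is one, even when the families and rates are known.

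\begin{proposition}\label{prop:counter}
For every $\rho>0$ there are two models with four Poisson nodes and unit rates that have the same equilibrium and different graphs. Their links are bounded away from zero and satisfy $\eta(m)=O(\rho^m)$.
\end{proposition}

So the null sets in Theorem~\ref{thm:main} cannot be removed, and Assumption~\ref{ass:sat} cannot be weakened to any fixed exponential speed. We leave open whether Theorem~\ref{thm:tree} identifies the links without either (a) or (b). Our results also do not cover hidden variables, self-loops, unbounded links or nodes with bounded support.

\section{Appendix}

We use the following facts about a family, and drop the index $j$. Fix $\theta^*\in(0,\bar\theta)$ and let $N\sim K(\cdot\mid\theta^*)$. Since all $c_r>0$, $N$ is unbounded. Since $p_j\le q_j+1$, the series $\E(1+u)^N=\sum_rc_r(\theta^*u)^r/r!$ is finite for small $u>0$. For $z\in[0,1]$, thinning gives
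\begin{equation}\label{eq:thin}
K(m\mid z\theta^*)=z^m\,\E\Big[\tbinom Nm(1-z)^{N-m}\Big].
\end{equation}
Three properties follow.
\begin{itemize}
\item[(K1)] $K(m\mid\theta)>0$ for $0<\theta<\bar\theta$, and $K(0\mid\theta)$ decreases in $\theta$.
\item[(K2)] $K(m\mid\theta)\le c_m\theta^m/m!$, and the ratio of the two sides tends to $1$ as $\theta\to0$.
\item[(K3)] The map $\theta\mapsto K(\cdot\mid\theta)\in\ell^1$ extends to a bounded holomorphic map on a complex neighborhood of $[0,\theta^*]$, with total mass $1$. Indeed, for complex $z$ the series \eqref{eq:thin} is dominated in $\ell^1$ by $\E(|z|+|1-z|)^N$.
\end{itemize}
Let $P_j$ be the kernel that redraws node $j$, and $P=\sum_jw_jP_j/w_V$. Kernels act on row vectors in $\ell^1$, so that \eqref{eq:bal} reads $\pi P=\pi$.

\subsection{Proof for Proposition~\ref{prop:cmr}}

\begin{proof}
By (K1), $\kappa=\inf_{j,x}K_j(0\mid\theta_j(x))>0$. Hence $P^p(x,0)\ge\varepsilon$ for some $\varepsilon>0$ and all $x$. So $P^p$ has norm at most $1-\varepsilon$ on the subspace $\ell^1_0$ of vectors with total mass zero. There is therefore exactly one invariant vector of mass one in $\ell^1$, and it is a distribution. It is positive because, by (K1), any state can be reached from any other in $p$ steps. Equation \eqref{eq:marg} with $I=\{j\}$ says that $X_j$ has the distribution $\E K_j(\cdot\mid\theta_j(X))$. With \eqref{eq:cmr}, this gives the moment identity.

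For the last claim, suppose that $c_r\E T^r=c'_r\E T'^r$ for all $r$, where $T,T'$ are positive, bounded and countably valued. The $r$-th roots of $\E T^r$ and $\E T'^r$ have finite positive limits, and $c_r^{1/r}\asymp r^{p_j-q_j}$. So $p_j-q_j$ is the same for both families. Consequently $c'_r/c_r=F(r)$, where $F(z)$ is a constant times a product of ratios $\Gamma(z+u)/\Gamma(z+v)$ with $u,v>0$. By Stirling's formula, $F(z)\sim C z^{\beta}$ as $|z|\to\infty$ in $\operatorname{Re}z\ge0$, for some real $\beta$.

Let $B$ bound $T$ and $T'$. The function
\[
f(z)=B^{-z}\big\{\E T^z-F(z)\,\E T'^z\big\}
\]
is holomorphic in $\operatorname{Re}z>0$, continuous up to the boundary, of polynomial growth, and zero on $\N$. Carlson's theorem \cite{Tit} states that a function holomorphic on $\operatorname{Re}z\ge0$, of size $O(e^{k|z|})$ with $k<\pi$, and zero on $\N$, vanishes identically. Applied to $f(z+1)$, it gives $f=0$. Thus
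\[
\phi(s)=F(is)\,\tilde\phi(s)\qquad(s\in\mathbb R),
\]
where $\phi$ and $\tilde\phi$ are the characteristic functions of $\log T$ and $\log T'$.

By Dirichlet's simultaneous approximation theorem, there are $s_n\to\infty$ with $t^{is_n}\to1$ for each of the countably many values $t$ of $T$ and $T'$. By dominated convergence, $\phi(s+s_n)\to\phi(s)$ and $\tilde\phi(s+s_n)\to\tilde\phi(s)$. Taking $s=0$ gives $F(is_n)\to1$. The asymptotic form of $F$ then gives $F(is+is_n)\to1$ for each $s$. Hence $\phi=\tilde\phi$. So $T$ and $T'$ have the same distribution, and $c_r=c'_r$ for all $r$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

Write $\pi^{\lambda,w}$ for the equilibrium, and omit a superscript that is held fixed. We also allow $\lambda_j=0$, for which the contraction argument above is unchanged.

\begin{lemma}\label{lem:an}
The map $(\lambda,w)\mapsto\pi^{\lambda,w}\in\ell^1$ extends holomorphically to a neighborhood of each point of $\prod_j[0,\bar\theta_j/\sup h_j)\times(0,\infty)^p$.
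\end{lemma}

\begin{proof}
By (K3), the rows $P(x,\cdot)$ are holomorphic and uniformly bounded on a common neighborhood of the point, and have mass one. By Cauchy's estimates, $P$ is holomorphic in operator norm. At the point itself, $\Id-P$ is invertible on $\ell^1_0$, because $P^p$ is a strict contraction there. The inverse therefore exists and is holomorphic nearby. Finally, $\pi=\delta_0+\delta_0(P-\Id)\big((\Id-P)|_{\ell^1_0}\big)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:comp}
Fix $w$, and let $\pi^\lambda=\sum_{z\in\N^V}\beta_z\lambda^z$, with $\beta_z\in\ell^1$, be the Taylor series at $0$.
\begin{itemize}
\item[(i)] $\beta_z(x)=0$ unless $x\le z$ coordinatewise, and $\beta_x(x)>0$.
\item[(ii)] If $g$ is bounded and $\sum_xg(x)\pi^\lambda(x)=0$ for all $\lambda$ in a non-empty open subset of $\Lambda$, then $g=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:marg}, (K2) and induction on $|I|$, we have $\pi^\lambda_I(x_I)\le C_x\prod_{j\in I}\lambda_j^{x_j}$. In particular $\pi^\lambda(x)\le C_x\lambda^x$. So the analytic function $\pi^\lambda(x)$ vanishes to order at least $x_j$ on $\lambda_j=0$ for each $j$, which is the first claim. If $x_j>0$, then \eqref{eq:bal} gives
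\[
\pi^\lambda(x)\ge (w_j/w_V)\,\pi^\lambda(x-x_je_j)\,K_j(x_j\mid\lambda_jh_j(x)).
\]
Since $\pi^\lambda(0)\to1$ as $\lambda\to0$, (K2) and induction on the number of non-zero coordinates show that $\pi^\lambda(x)/\lambda^x$ is bounded below for small $\lambda$. Hence $\beta_x(x)>0$.

(ii) By Lemma~\ref{lem:an} the sum vanishes on all of $\Lambda$, and so does its Taylor series at $0$. By (i), $\sum_{x\le z}g(x)\beta_z(x)=0$ for every $z$. This system is triangular with positive diagonal, so $g(z)=0$ by induction on $|z|$.
\end{proof}

\begin{proof}[Proof of (a)]
Let $\mathcal T_j$ be the range of $h_j$, which is countable. For $x\in\N^V$ and $t\in\prod_j\mathcal T_j$, define the row vector
\[
v_{x,t}(\lambda)=\Big(\pi^\lambda_{-j}(x_{-j})\,K_j(x_j\mid\lambda_jt_j)-\pi^\lambda(x)\Big)_{j\in V}.
\]
There are countably many such rows, and hence countably many minors of the matrix they form. Each minor is real analytic on $\Lambda$ by Lemma~\ref{lem:an}. Let $\mathcal N$ be the union of the zero sets of the minors that are not identically zero. Each of these zero sets is null, so $\mathcal N$ is null. Note that $\mathcal N$ does not refer to any competing model.

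Let $\lambda^*\notin\mathcal N$, and suppose that a model $(K',\theta',w')$ has equilibrium $\pi^{\lambda^*}$. By Proposition~\ref{prop:cmr}, $K'_j=K_j$, and $\theta'_j(X)$ has the same distribution as $\lambda^*_jh_j(X)$. Every state has positive probability, so $\theta'_j=\lambda^*_jh'_j$ for a function $h'_j$ with values in $\mathcal T_j$.

Let $A(\lambda)$ be the matrix with rows $v_{x,h'(x)}(\lambda)$, $x\in\N^V$. Equation \eqref{eq:bal} for the competing model says that $A(\lambda^*)w'=0$. Let $k$ be the rank of $A(\lambda^*)$. All minors of order $k+1$ vanish at $\lambda^*$, so they vanish identically by the choice of $\mathcal N$. Thus $A(\lambda)$ has rank $k$ near $\lambda^*$, and its row space is spanned there by $k$ fixed rows. The orthogonal projection $w'(\lambda)$ of $w'$ onto $\ker A(\lambda)$ is therefore continuous near $\lambda^*$. It has positive entries on some neighborhood $U$ of $\lambda^*$.

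For each $\lambda\in U$, the equation $A(\lambda)w'(\lambda)=0$ says that $\pi^\lambda$ is the equilibrium of the model with links $\lambda_jh'_j$ and rates $w'(\lambda)$. Proposition~\ref{prop:cmr}, now applied at $\lambda$, gives
\[
\pi^\lambda\{h'_j=t\}=\pi^\lambda\{h_j=t\}\qquad\text{for all }\lambda\in U,\ j\in V,\ t\in\mathcal T_j .
\]
Lemma~\ref{lem:comp}(ii) with $g=\mathbf 1\{h'_j=t\}-\mathbf 1\{h_j=t\}$ shows that $h'_j=h_j$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), any competing rate vector lies in $\ker A(\lambda^*)$, where now $h'=h$. So it suffices to find a minor of $A$ of order $p-1$ that is not identically zero.

By Lemma~\ref{lem:comp}(i), if a set of states has a least element $z$, then its probability is $\lambda^z(\beta_z(z)+o(1))$ as $\lambda\to0$. Apply this to $\{x:x_k=n\}$, whose probability is $\E K_k(n\mid\lambda_kh_k(X))$. Since $\pi^\lambda\to\delta_0$, (K2) gives $\beta_{ne_k}(ne_k)=c_{kn}h_k(0)^n/n!$.

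Take an asymmetric pair with $m,n$ as in \eqref{eq:asym}, and let $x=me_j+ne_k$. As $\lambda\to0$, the row $\lambda^{-x}v_{x,h(x)}(\lambda)$ converges. The entries of the limit outside $\{j,k\}$ are zero. Its entries $j$ and $k$ are
\[
\frac{c_{jm}c_{kn}}{m!\,n!}\,h_k(0)^nh_j(ne_k)^m-\beta_x(x)
\qquad\text{and}\qquad
\frac{c_{jm}c_{kn}}{m!\,n!}\,h_j(0)^mh_k(me_j)^n-\beta_x(x).
\]
These differ by \eqref{eq:asym}, so the limit is non-zero. It is orthogonal to $w$, so it is a non-zero multiple of $w_ke_j-w_je_k$. The $p-1$ limits along a spanning tree of asymmetric pairs are linearly independent. Hence so are the corresponding rows of $A(\lambda)$ for small $\lambda$.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $\lambda$ and regard the rows $v_{x,t}$ as functions of $w$. Discard the zero sets of those functions $w\mapsto v_{x,t}(w)\cdot w$ that are not identically zero. Let $w^*$ lie outside this null set, and suppose that links $\theta'$ give the same equilibrium at rates $w^*$. As in (a), the families agree and $\theta'_j/\lambda_j$ takes values in $\mathcal T_j$. So the equations \eqref{eq:bal} for $\theta'$ hold with $\pi^w$ for every $w$. Subtracting those for $\theta$ gives
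\[
\sum_kw_k\,\pi^w_{-k}(x_{-k})\big\{K_k(x_k\mid\theta_k(x))-K_k(x_k\mid\theta'_k(x))\big\}=0\qquad\text{for all }x,w .
\]
Take $w_j=L\ge1$ and $w_k=1$ for $k\ne j$. We claim that $\inf_L\pi^w(x)>0$ for each $x$. Given this, dividing by $L$ and letting $L\to\infty$ yields $K_j(x_j\mid\theta_j(x))=K_j(x_j\mid\theta'_j(x))$ for all $x$. The links do not depend on $x_j$, so $\theta_j=\theta'_j$.

To prove the claim, note that \eqref{eq:marg} and induction on $|I|$ give $\pi^w(0)\ge\kappa^p$. By \eqref{eq:bal}, $\pi^w(x)\ge p^{-1}\pi^w_{-j}(x_{-j})K_j(x_j\mid\theta_j(x))$. If $x'$ differs from $x$ only at $j$, then $\pi^w_{-j}(x_{-j})\ge\pi^w(x')$. If it differs only at $k\ne j$, then \eqref{eq:marg} with $I=V\setminus\{j\}$ gives $(p-1)\pi^w_{-j}(x_{-j})\ge\pi^w(x')K_k(x_k\mid\theta_k(x'))$. The claim follows by changing one coordinate at a time.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:tree}}

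\begin{proof}
The families agree by Proposition~\ref{prop:cmr}. Mark the second model with primes, and normalize both rate vectors to have sum one. Let all links take values in $[a,B]$ with $a>0$, and let $\eta$ be the larger of the two functions from Assumption~\ref{ass:sat}. For non-empty $I$, call a quantity indexed by $r\in\N^I$ \emph{negligible} if its $\ell^1$ norm is at most $C^{1+|r|}\eta(\min_jr_j)$ for some $C$. Write $\simeq$ for equality up to a negligible term. As $\eta$ is non-increasing, a quantity that is negligible for $I\setminus j$ is negligible for $I$.

\emph{Step 1: a recursion for factorial moments.} For $I\subset V$ and $y\in\N^{V\setminus I}$, put
\[
f_{I,r}(x)=\prod_{j\in I}\frac{(x_j)_{r_j}}{c_{jr_j}},\qquad
m_{I,r}(y)=\E\big[f_{I,r}(X)\,\mathbf 1\{X_{V\setminus I}=y\}\big].
\]
These are finite because each $X_j$ has all moments, and they are the same for both models. By \eqref{eq:marg} and \eqref{eq:cmr}, $w_I\,\E f_{I,r}=\sum_{j\in I}w_j\E[f_{I\setminus j,r}\,\theta_j^{r_j}]$. By induction, $\|m_{I,r}\|_1\le B^{|r|}$.

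For $k\notin I$, let $P_k^I$ be the kernel on $\N^{V\setminus I}$ that redraws $y_k$ with link $\theta_k^I$. Let $Q_I=\sum_{k\notin I}w_kP^I_k$, so that $Q_V=0$. Let $\Sigma_j$ denote summation over coordinate $j$. Multiply \eqref{eq:bal} by $f_{I,r}$ and sum over $x_I$. The result is
\begin{equation}\label{eq:rec}
m_{I,r}\,(\Id-Q_I)\simeq\sum_{j\in I}w_j\,(\theta_j^I)^{r_j}\,\Sigma_jm_{I\setminus j,r}.
\end{equation}
Here each link $\theta_l$ has been replaced by $\theta_l^I$. Its term is supported on states where $x_i\ge r_i$ for all $i\in I\setminus l$, and there $|\theta_l-\theta_l^I|\le p\,\eta(\min_i r_i)$. The error is negligible because $\theta\mapsto K_k(\cdot\mid\theta)$ is Lipschitz in $\ell^1$ by (K3), and $\theta\mapsto\theta^{r_j}$ has Lipschitz constant at most $r_jB^{r_j-1}$.

\emph{Step 2: a positive representation.} For non-empty $I$ we have $\|Q_I\|<1$. By (K1), all entries of $(\Id-Q_I)^{-1}=\sum_nQ_I^n$ are positive. Define finite positive measures $\mu_I$ on $[a,B]^I\times\N^{V\setminus I}$ by $\mu_\emptyset=\pi$ and
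\begin{equation}\label{eq:mu}
\mu_I(dt,\cdot)=\Big[\sum_{j\in I}w_j\,\delta_{\theta_j^I(\cdot)}(dt_j)\,\Sigma_j\mu_{I\setminus j}(dt_{I\setminus j},\cdot)\Big](\Id-Q_I)^{-1}.
\end{equation}
By \eqref{eq:rec} and induction on $|I|$, $m_{I,r}\simeq\int t^r\mu_I(dt,\cdot)$, and $\mu_I(\cdot,y)$ has positive mass for every $y$.

Now suppose that $Q_I=Q'_I$, and fix $y$. The left side of \eqref{eq:rec} is then the same for both models. Subtracting the right sides shows that the signed measure
\begin{equation}\label{eq:sigma}
\sigma=\sum_{j\in I}\big(w_j\delta_{\theta_j^I(y)}-w'_j\delta_{\theta_j'^I(y)}\big)\otimes\Sigma_j\mu_{I\setminus j}(\cdot,y)
\end{equation}
on $[a,B]^I$ has negligible moments $\int t^rd\sigma$. In the $j$-th term, the first factor is a measure in $t_j$.

\emph{Step 3: $\sigma=0$.} Let $u=\prod_{j\in I}t_j$, which lies in an interval $[u_-,u_+]$ with $u_->0$. Choose an integer $L>u_+/u_-$, and put
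\[
q_N(u)=\Pr\{\mathrm{Binomial}(LN,u/u_+)\ge N\}.
\]
By the law of large numbers, $q_N\to1$ uniformly on $[u_-,u_+]$. The polynomial $q_N$ contains only the powers $u^N,\dots,u^{LN}$, and its coefficients have absolute sum at most $(1+2/u_+)^{LN}$. For fixed $r$, negligibility therefore gives $|\int t^rq_N(u)\,d\sigma|\le C_r^N\eta(N)$, which tends to $0$. So $\int t^rd\sigma=0$ for every $r\in\N^I$, and $\sigma=0$.

\emph{Step 4: case (a).} We show by downward induction on $|I|$ that $\theta_j^I=\theta_j'^I$ for all $j\in I$. For $k\notin I$ we have $\theta_k^I=\theta_k^{I\cup k}$, because $\theta_k$ does not depend on $x_k$. So the induction hypothesis and $w=w'$ give $Q_I=Q'_I$. For $I=V$ this equality is trivial. By Step 3, $\sigma=0$.

Integrate the function $t_j$ against \eqref{eq:sigma}. The terms with index other than $j$ vanish, since their first factors have mass zero. What remains is $\theta_j^I(y)-\theta_j'^I(y)$ times a positive number. This completes the induction. For $I=\{j\}$ we obtain $\theta_j=\theta'_j$.

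\emph{Step 5: case (b).} Let the unprimed model satisfy (b). It suffices to show $w=w'$. Take $I=V$, for which $\sigma=0$ regardless of the rates. Write $z_k=\theta_k^V$, $z'_k=\theta_k'^V$ and $\varphi_k=w_k\delta_{z_k}-w'_k\delta_{z'_k}$. For each $k$, choose a bounded function $g_k\ge0$ that is positive away from $z_k$ and has $\int g_k\,d\varphi_k=0$. If $z_k=z'_k$, take $g_k=\mathbf 1\{t\ne z_k\}$. Otherwise take $g_k(z_k)=w'_k$, $g_k(z'_k)=w_k$, and $g_k=1$ elsewhere. Fix $j$, and integrate $\prod_{k\ne j}g_k(t_k)$ against $\sigma$ over $t_{-j}$. This gives
\[
\varphi_j\cdot\int\prod_{k\ne j}g_k(t_k)\,d\mu_{V\setminus j}=0 .
\]
If $\mu_{V\setminus j}$ gives positive mass to $\{t_k\ne z_k\text{ for all }k\ne j\}$, then $\varphi_j=0$, and so $w_j=w'_j$.

To verify this, list $V\setminus\{j\}$ as $k_1,\dots,k_{p-1}$ in non-increasing order of distance from $j$ along persistent edges. Let $I_i=\{k_1,\dots,k_i\}$. We claim that $\mu_{I_i}(\cdot,y)$ gives positive mass to $\{t_k\ne z_k\text{ for all }k\in I_i\}$ for every $y$. For $i=0$ this is the positivity of $\pi$. For $i\ge1$, the node $k=k_i$ has a persistent parent $l$ that is closer to $j$, so $l\notin I_i$. Choose $y_l^*$ with $\theta_k^{V\setminus l}(y^*_l)\ne z_k$, and take the other coordinates of $y^*$ large. Then $\theta_k^{I_i}(y^*)\ne z_k$. By the claim for $i-1$, the $k$-th term in the bracket of \eqref{eq:mu} gives the required set positive mass at $y^*$. All entries of $(\Id-Q_{I_i})^{-1}$ are positive, so the claim holds for $i$.
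\end{proof}

\subsection{Proofs for Theorem~\ref{thm:alg} and Proposition~\ref{prop:cons}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
There are finitely many events determined by $X\wedge M$. By Lemmas~\ref{lem:an} and~\ref{lem:comp}(ii), distinct such events have distinct probabilities for almost every $\lambda$. Take such a $\lambda$, and suppose that $\mathcal S(j,S)=0$ with minimizer $g$. By Proposition~\ref{prop:cmr}, $g(X_S\wedge M)$ and $\theta_j(X)/B$ have the same moments of orders $0,\dots,2D-1$. Each takes at most $D$ values, so their distributions agree by the Vandermonde determinant. Their level sets then have equal probabilities, and hence are equal. So $\theta_j$ depends only on $x_S$, that is, $S\supset\pa(j)$. This proves $\Delta>0$.

The identity $(x)_r^2=\sum_{i=0}^r\binom ri^2i!\,(x)_{2r-i}$ and Proposition~\ref{prop:cmr} bound the variance of $(X_j)_r/(c_{jr}B^r)$ by a constant. Use of order $\log(p/\epsilon)$ blocks for the median of means. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability at least $1-\epsilon$, every $u_{jr}$ is estimated within $\tau/4$, and each of the at most $(p+1)^d$ distributions of $X_S\wedge M$ is estimated within $\tau/4$ in $\ell^1$. On this event, rounding $\theta_j/B$ to the grid gives $\widehat{\mathcal S}(j,\pa(j))\le\tau/2+R\cdot\tau/(2R)=\tau$. For $S\not\supset\pa(j)$, we have $\widehat{\mathcal S}(j,S)\ge\Delta-\tau/2>\tau$. So the smallest set that passes is $\pa(j)$.
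\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $G$ be the true graph. The models in the class with graph contained in $H$ form a compact set under pointwise convergence. On this set $\|\pi-\pi P\|_1$ is continuous, by (K3) and dominated convergence. By identifiability, $\mathcal D(H,\pi)>0$ unless $H\supset G$, while $\mathcal D(G,\pi)=0$. Also $|\mathcal D(H,\widehat\pi)-\mathcal D(H,\pi)|\le2\|\widehat\pi-\pi\|_1$. Each $X_j$ is a mixture of thinnings of one variable with exponential tails, so $\sum_x\sqrt{\pi(x)}<\infty$. Hence $\E\|\widehat\pi-\pi\|_1=O(n^{-1/2})$. With probability tending to one, the graphs that pass are exactly those containing $G$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:counter}}

\begin{proof}
Let $t=\min(\rho,1/20)$. Let $K(\cdot\mid\theta)$ be the Poisson mass function, and put $K_+=K(\cdot\mid2)$, $K_-=K(\cdot\mid t)$ and $\psi=K_+-K_-$. The ratio $K_-(x)/K_+(x)=e^{2-t}(t/2)^x$ exceeds $3$ at $x=0$ and is below $1/3$ for $x\ge1$. So $\psi$ is negative only at $0$, and $2|\psi|\ge K_++K_-$. With $\gamma=-\psi(0)\in(0,1)$ we have $\sum_x|\psi(x)|=2\gamma$. The function
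\[
\chi=2|\psi|-\gamma(K_++K_-)\ \ge\ (1-\gamma)(K_++K_-)
\]
also has sum $2\gamma$.

We first build a model on three nodes, and write $(x,y)=(x_1,x_2)$. If $x_3\ne1$, let $\theta_1=\theta_2=2$. If $x_3=1$, let
\[
\theta_1(y)=\begin{cases}t,&y=0,\\2,&y\ge1,\end{cases}\qquad
\theta_2(x)=\begin{cases}2,&x=0,\\t,&x\ge1.\end{cases}
\]
For small $\varepsilon>0$, define $g=\varepsilon|\psi|$, $u=(1-2\varepsilon\gamma)K_++\varepsilon\gamma(K_++K_-)$, and
\begin{align*}
J(x,y)&=g(y)K(x\mid\theta_1(y))+g(x)K(y\mid\theta_2(x)),\\
m(x,y)&=\tfrac12\big\{J(x,y)+(u-g)(y)K_+(x)+(u-g)(x)K_+(y)\big\},\\
q(x,y)&=\frac{\varepsilon\chi(x)\chi(y)}{2\gamma\,m(x,y)},\qquad s=\tfrac13(J+mq).
\end{align*}
Since $K_-\le e^2K_+$, the ratio $m(x,y)/\{K_+(x)K_+(y)\}$ tends to $1$ uniformly as $\varepsilon\to0$. Fix $\varepsilon$ so small that this ratio lies in $[1/2,2]$ and $q\le1/4$. Then $\inf q>0$. Let $\theta_3(x,y)$ be the root in $(0,1)$ of $\theta e^{-\theta}=q(x,y)$, so that node 3 is redrawn as $1$ with probability $q$. Once we know which of $x,y$ are zero, $\theta_3$ is a Lipschitz function of $K_-(x)/K_+(x)$ and $K_-(y)/K_+(y)$. This gives the stated bound on $\eta$.

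Both marginals of $J$ equal $g+\varepsilon\gamma(K_++K_-)$. It follows that both marginals of $m$ equal $u$, and both marginals of $s$ equal $g$. The triple $(X_1,X_2,\mathbf 1\{X_3=1\})$ is a Markov chain. Given these marginals, the definitions of $m$ and $s$ are exactly its balance equations for $\Pr(X_1=x,X_2=y)$ and $\Pr(X_1=x,X_2=y,X_3=1)$. The solution of mass one is unique by the contraction argument in the proof of Proposition~\ref{prop:cmr}. Hence
\[
\pi_{-1}(y,1)=\varepsilon|\psi(y)|,\qquad\pi_{-2}(x,1)=\varepsilon|\psi(x)| .
\]
Now exchange the values $2$ and $t$ in both $\theta_1$ and $\theta_2$ on $\{x_3=1\}$. On that set, the term of node 1 in \eqref{eq:bal} changes by $-\varepsilon\psi(x)\psi(y)$, and the term of node 2 changes by $+\varepsilon\psi(x)\psi(y)$. The equilibrium is unchanged.

Finally add an isolated node $X_4\sim\mathrm{Poisson}(1)$. This is the first model, and its equilibrium is a product. In the second model, make the exchange only when $x_4\ge1$. The same cancellation holds for each value of $x_4$, so the two equilibria agree. Node 4 has no edges in the first model, and it is a parent of nodes 1 and 2 in the second.
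\end{proof}

\end{document}
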